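# A Sharp Gap between Low-rank and Sparse Recovery via $M_p$-Minimization under Local Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong and Xiu proved exact recovery of a rank-$r$ matrix $W$ via $M_p$-minimization by decomposing the error along the singular subspaces of $W$, and they needed a higher order of the restricted isometry property (RIP) for matrices than for vectors. Later work removed this loss for the usual, uniform RIP. We show that a loss is unavoidable for the local RIP, in which isometry is assumed only on matrices whose columns lie in the column space of $W$ enlarged by $k$ dimensions. For every $p\in(0,1]$ and $k\ge2$ we give a bound $\Delta_p(k/r)$ on the local constant that guarantees recovery. We prove that it is sharp as $r\to\infty$ with $k/r$ fixed, and that it is always strictly below the corresponding sharp bound for sparse vectors. In the same sense, the best bound independent of $p$ is $k/(r+\sqrt{r^2-rk+k^2})$. For $p=1$ and every $k=r\ge2$ the matrix threshold is exactly $1/2$, whereas any constant below $1/\sqrt2$ suffices for vectors. We also show that the vector bound is restored on the larger test sets, of rank up to $2r+k$, that arise from Kong and Xiu's decomposition.

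**AMS Subject Classification:** 90C26, 15A42, 94A12

## 1 Introduction

In *low-rank matrix recovery* (LMR) one seeks a matrix $W\in\mathbb R^{m\times n}$ of rank at most $r$ from the data $b=\mathcal AW$, where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^s$ is linear. A standard relaxation is *$M_p$-minimization*, also called Schatten-$p$ minimization:

$$\min\ \|X\|_p^p\quad\text{s.t.}\quad\mathcal AX=b.\tag{1}$$

Here $0<p\le1$ and $\|X\|_p^p=\sum_i\sigma_i^p(X)$, with the singular values listed in decreasing order and padded with zeros. For $p=1$ the objective is the nuclear norm $\|X\|_*$. The counterpart in *sparse signal recovery* (SSR) is *$l_p$-minimization*:

$$\min\ \|x\|_p^p\quad\text{s.t.}\quad Ax=b.\tag{2}$$

For a set $\mathcal Y$ of matrices, let $\delta(\mathcal Y)$ be the least $\delta\ge0$ such that

$$(1-\delta)\|Y\|_F^2\le\|\mathcal AY\|^2\le(1+\delta)\|Y\|_F^2\qquad(Y\in\mathcal Y).\tag{3}$$

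We use the same notation for sets of vectors. Taking all matrices of rank at most $j$, or all $j$-sparse vectors, gives the *restricted isometry constant* $\delta_j$ of [5, 12].

Kong and Xiu [8] obtained recovery for all $p\in(0,1]$ under $\delta_{4r}<\sqrt2-1$ for LMR and under $\delta_{2r}<\sqrt2-1$ for SSR. The orders differ because the part of the error that meets the rows and columns of $W$ can have rank $2r$. For the constants $\delta_j$ this difference is now known to be removable. Oymak, Mohan, Fazel and Hassibi [11] and Yue and So [13] showed that such vector guarantees transfer to matrices at the same order. For $p=1$, Cai and Zhang [2] proved that $\delta_{r+k}<\sqrt{k/(r+k)}$ is sharp for both problems when $k\ge r/3$. Zhang and Li settled the lower orders [14] and the sharp bound on $\delta_{2r}$ for $l_p$-minimization [15]. The matrix and vector thresholds also agree for the LASSO [16].

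The transfer argument needs isometry in every singular frame, whereas the argument of [8] is anchored at $W$. It is therefore natural to ask how far the results of [8] can be improved when the hypothesis is anchored at $W$ too. For vectors, such a hypothesis is the *weak RIP* of Candès and Plan [3]. One fixes a support $S$ of size $r$ and requires (3) on

$$\mathcal S_k=\{y:\ y_{S^c}\text{ has at most }k\text{ nonzero entries}\}.$$

For matrices, fix $r$-dimensional subspaces $U\subset\mathbb R^m$ and $V\subset\mathbb R^n$ with orthogonal projectors $P$ and $Q$. Put $P^\perp=I-P$ and $Q^\perp=I-Q$. Letting the column space play the role of the support gives

$$\mathcal C_k=\{Y:\operatorname{rank}(P^\perp Y)\le k\}.$$

We also consider a smaller and a larger set:

$$\mathcal B_k=\{Y\in\mathcal C_k:\operatorname{rank}(YQ^\perp)\le k\},\qquad \mathcal T_k=\{Y:\operatorname{rank}(P^\perp YQ^\perp)\le k\}.$$

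Then $\delta(\mathcal B_k)\le\delta(\mathcal C_k)\le\delta_{r+k}$ and $\delta(\mathcal C_k)\le\delta(\mathcal T_k)\le\delta_{2r+k}$. The proof in [8], with block length $k$, tests $\mathcal A$ only on $\mathcal T_{2k}$. A different local hypothesis, upper isometry on the tangent space at $W$, was recently used by McRae [10] to study optimization landscapes.

Our main result is the threshold for $\delta(\mathcal C_k)$ for every $p\in(0,1]$. It is sufficient for all $r\ge1$ and $k\ge2$, it is sharp as $r\to\infty$ with $k/r$ fixed, and it lies strictly below the vector threshold. For $p=1$, the following table gives the condition on $k\ge2$ under which a local constant $\delta\in(0,1)$ guarantees recovery. Each line is sharp as $r\to\infty$.

| Test set | Sparsity or rank at most | Condition |
|---|---|---|
| $\mathcal S_k$ (vectors) | $r+k$ | $k>\frac{\delta^2}{1-\delta^2}\,r$ |
| $\mathcal C_k$ or $\mathcal B_k$ | $r+k$ | $k>\frac{\delta^2}{1-\delta^2}\,r+\frac{2\delta}{1+\delta}\,r$ |
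| $\mathcal T_k$ | $2r+k$ | $k>\frac{\delta^2}{1-\delta^2}\,r$ |

The additional order in the second line tends to $r$ as $\delta\to1$. This is the difference between the orders $2r+k$ and $r+k$ in [8]. For small $k/r$ the two thresholds have different magnitudes: about $k/(2r)$ for matrices and $\sqrt{k/r}$ for vectors. We are not aware of earlier sharp local bounds for LMR, or of an earlier separation of this kind.

Section 2 proves the sharp bound for $\mathcal C_k$ and, for $p=1$, extends it to $\mathcal B_k$. Section 3 treats $\mathcal S_k$ and $\mathcal T_k$ and proves the strict gap.

## 2 The main results

For $0<p\le1$, $h\ge0$ and $\kappa>0$, define

$$g_p(h)=\sup_{x\ge0}\left\{1+(x+h)^p-(1+x^2)^{p/2}\right\},$$

$$\alpha_p(\kappa)=\inf_{h\ge0}\frac{h^2+\kappa}{h^2+g_p(h)},\qquad\Delta_p(\kappa)=\frac{\alpha_p(\kappa)}{2-\alpha_p(\kappa)}.\tag{4}$$

Taking $x=0$ or $x\to\infty$, and using $(x+h)^p\le x^p+h^p$, we get $\max\{1,h^p\}\le g_p(h)\le1+h^p$. Hence $\alpha_p(\kappa)$ and $\Delta_p(\kappa)$ lie in $(0,1)$, and the infimum in (4) is unchanged if it is taken over $h>0$.

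**Theorem 2.1** *Let $0<p\le1$, $r\ge1$ and $k\ge2$. If*

$$\delta(\mathcal C_k)<\Delta_p(k/r),$$

*then every $W$ with column space contained in $U$ is the unique minimizer of (1) with $b=\mathcal AW$.*

**Theorem 2.2** *Let $0<p\le1$, $\kappa>0$ and $\varepsilon>0$. There are $r_0$ and $C$, depending only on these numbers, with the following property. For $r\ge r_0$, $k\le\kappa r$, $m,n\ge Cr$ and any $U,V$, there exist $\mathcal A$ and a matrix $W=PWQ$ of rank $r$ such that*

$$\delta(\mathcal C_k)\le\Delta_p(\kappa)+\varepsilon$$

*and $W$ is not a minimizer of (1) with $b=\mathcal AW$. If $p=1$, any such $W$ may be prescribed. If $p=\kappa=1$, one can take $r_0=1$ and $C=3$.*

The proof of Theorem 2.1 rests on three lemmas. The first explains where $g_p$ comes from.

**Lemma 2.3** *Let $0<p\le1$, $X\in\mathbb R^{m\times n}$, $x_i=\sigma_i(PX)$ and $\tau_i=\sigma_i(P^\perp X)$. Then*

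$$\sum_i\min\{1,\tau_i\}\le\|X\|_p^p+\sum_{i=1}^r\left(1-(1+x_i^2)^{p/2}\right).$$

**Proof.** We have $X^TX=(PX)^T(PX)+(P^\perp X)^T(P^\perp X)$. By Ky Fan's theorem [1], the eigenvalue vector of a sum of symmetric matrices is majorized by the sum of their decreasingly ordered eigenvalue vectors. Since $t^{p/2}$ is concave,

$$\|X\|_p^p\ge\sum_i(x_i^2+\tau_i^2)^{p/2}.$$

Put $t_i=\min\{1,\tau_i\}$. Concavity also gives

$$(x_i^2+1)^{p/2}-(x_i^2+t_i^2)^{p/2}\le1-t_i^p\le1-t_i.$$

Thus $(x_i^2+\tau_i^2)^{p/2}\ge t_i+(1+x_i^2)^{p/2}-1$. Sum over $i$ and use $x_i=0$ for $i>r$. □

The next two lemmas extract an inequality from the local RIP. The idea of averaging over sparse test vectors and comparing two such averages comes from Cai and Zhang [2]. We combine it with the pivotal rounding of Deville and Tillé [7], which lets us handle fractional weights without increasing $k$.

Given vectors $F_0,\dots,F_N$, call a vector *admissible* if it is a linear combination of $F_0$ and at most $k$ of the others. Write $F(\pi)=\sum_{i=1}^N\pi_iF_i$.

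**Lemma 2.4** *Let $k\ge2$, and let $\Gamma$ be a quadratic form that is nonnegative on admissible vectors. Suppose that $0\le\nu_i\le\pi_i\le1$ for $1\le i\le N$, that $\sum_i\pi_i\le k$, and that $0<\nu_i<\pi_i$ for at most one $i$. For each $c\in\mathbb R$ there is a random $\xi\in\{0,1\}^N$ with at most $k$ ones such that $\mathbb E\xi=\pi$ and*

$$\mathbb E\,\Gamma(F(\xi-\pi))+\Gamma(cF_0+F(\nu))\ge0.\tag{5}$$

**Proof.** A *pivot* on two fractional coordinates $i,j$ moves the current point in direction $e_i-e_j$ or $e_j-e_i$ until one of these coordinates reaches $0$ or $1$. The two probabilities are chosen so that the move has mean zero. A pivot preserves the coordinate sum and reduces the number of fractional coordinates. If only one fractional coordinate remains, we round it to $0$ or $1$ without changing its mean.

Starting from $\pi$, any complete sequence of these steps ends at a vector $\xi$ with mean $\pi$ and at most $k$ ones. The increments are martingale differences. Hence $\mathbb E\,\Gamma(F(\xi-\pi))$ is the sum of the contributions $\mathbb E\,\Gamma(F(\text{increment}))$ of the steps. Each increment has at most two nonzero entries and $k\ge2$, so each contribution is nonnegative. It remains to choose the order of the steps.

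First pivot inside $I=\{i:\nu_i=\pi_i\}$ until at most one coordinate in $I$ is fractional. Call the result $\pi'$, and put $\nu'=\nu+\pi'-\pi$ and $Y=cF_0+F(\nu')$. Since $\mathbb E\pi'=\pi$,

$$\mathbb E\,\Gamma(Y)=\Gamma(cF_0+F(\nu))+\mathbb E\,\Gamma(F(\pi'-\pi)).$$

It therefore suffices to make the remaining steps contribute at least $-\Gamma(Y)$, conditionally on $\pi'$. This is automatic if $\nu'$ has at most $k$ nonzero entries, because then $\Gamma(Y)\ge0$.

Otherwise, since $\sum_i\pi_i'\le k$, the support of $\nu'$ consists of exactly $k-1$ ones in $I$, one fractional coordinate $t\in I$, and the index $j$ with $0<\nu_j<\pi_j$. Moreover $\pi'_t+\pi_j\le1$. We next pivot on $t,j$, which contributes $\pi'_t\pi_j\,\Gamma(F_j-F_t)$.

Let $\zeta$ have mean zero and take the values $\pi_t'$ and $-\nu_j$. For either value, $Y+\zeta(F_j-F_t)$ is admissible, because the coefficient of $F_t$ or of $F_j$ vanishes. Hence

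$$0\le\mathbb E_\zeta\,\Gamma\big(Y+\zeta(F_j-F_t)\big)=\Gamma(Y)+\pi'_t\nu_j\,\Gamma(F_j-F_t)\le\Gamma(Y)+\pi'_t\pi_j\,\Gamma(F_j-F_t).$$

Completing the rounding in any order gives (5). □

**Lemma 2.5** *Let $k\ge2$, $0<\delta<1$ and $\alpha=2\delta/(1+\delta)$. Let $Z=Z_0+Z_1+\dots+Z_N\ne0$ have mutually orthogonal terms, and let $\mathcal AZ=0$. Suppose that (3) holds for every linear combination of $Z_0$ and at most $k$ other terms. Then for some $\theta>0$,*

$$k\theta^2+(1-\alpha)\|Z_0\|_F^2\le\alpha\theta\sum_{i=1}^N\min\{\theta,\|Z_i\|_F\}.\tag{6}$$

**Proof.** Discarding zero terms, we may assume that $\tau_i:=\|Z_i\|_F>0$ for $i\ge1$. On the stated linear combinations, the quadratic form

$$\Gamma(Y)=\|Y\|_F^2-\frac{\|\mathcal AY\|^2}{1+\delta}$$

satisfies $0\le\Gamma(Y)\le\alpha\|Y\|_F^2$. We first derive an inequality with free parameters and then choose them.

*Step 1.* Let $F_0=Z_0$ and $F_i=c_iZ_i$ with $c_i>0$. Suppose that $\pi$ and $\nu_i:=2/c_i-\pi_i$ satisfy the hypotheses of Lemma 2.4. Take $\xi$ from that lemma with $c=2-2/\alpha$, and set

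$$Y=\tfrac2\alpha Z_0+F(\xi),\qquad Y_+=\mathbb EY,\qquad Y_-=2Z-Y_+=cZ_0+F(\nu).$$

Since $\mathcal AY_+=-\mathcal AY_-$, inequality (5) gives

$$\begin{aligned}\|Y_+\|_F^2-\|Y_-\|_F^2&=\Gamma(Y_+)-\Gamma(Y_-)\\&\le\Gamma(Y_+)+\mathbb E\,\Gamma(Y-Y_+)=\mathbb E\,\Gamma(Y)\le\alpha\,\mathbb E\|Y\|_F^2.\end{aligned}$$

The left side equals $4\langle Y_+-Z,Z\rangle$. Expanding both sides by orthogonality and multiplying by $\alpha/4$, we obtain

$$(1-\alpha)\|Z_0\|_F^2+\sum_{i=1}^N\alpha\tau_i^2\left(\pi_ic_i-1-\tfrac\alpha4\pi_ic_i^2\right)\le0.\tag{7}$$

*Step 2.* We claim that $\alpha N\ge k$. If not, choose $\rho\in(\alpha,1]$ with $\rho N\le k$, and take $\pi_i=\rho$ and $c_i=2/\rho$, so that $\nu=0$. Then (7) reads

$$(1-\alpha)\|Z_0\|_F^2+\alpha(1-\alpha/\rho)\sum_i\tau_i^2\le0,$$

which contradicts $Z\ne0$.

Now consider

$$\Phi(\theta)=\alpha\,\#\{i:\tau_i>\theta\}+\frac{\alpha}{2\theta}\sum_{\tau_i\le\theta}\tau_i.$$

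This function is nonincreasing and right-continuous. It equals $\alpha N\ge k$ near zero and tends to zero at infinity. So some $\theta>0$ satisfies

$$\Phi(\theta)\le k\le\Phi(\theta-)=\Phi(\theta)+\tfrac\alpha2\,\#\{i:\tau_i=\theta\}.$$

Set $\pi_i=\alpha$ if $\tau_i>\theta$, and $\pi_i=\alpha\tau_i/(2\theta)$ otherwise. Then raise the weights with $\tau_i=\theta$ from $\alpha/2$ towards $\alpha$, one at a time, until $\sum_i\pi_i=k$. At most one of these weights ends strictly between $\alpha/2$ and $\alpha$. With $c_i=2\max\{\theta,\tau_i\}/(\alpha\tau_i)$ we have the following values.

| Case | $\nu_i$ | $i$-th summand of (7) |
|---|---|---|
| $\tau_i>\theta$ | $0$ | $0$ |
| $\tau_i=\theta$ | $\alpha-\pi_i$ | $\theta^2(\pi_i-\alpha)$ |
| $\tau_i<\theta$ | $\pi_i$ | $-\alpha\theta\tau_i/2$ |

Thus the hypotheses of Lemma 2.4 hold. In every case the summand equals $\theta^2\pi_i-\alpha\theta\min\{\theta,\tau_i\}$, so (7) is (6). □

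**Proof of Theorem 2.1.** Put $\kappa=k/r$ and choose $\delta$ with $\delta(\mathcal C_k)<\delta<\Delta_p(\kappa)$. Then $\alpha=2\delta/(1+\delta)<\alpha_p(\kappa)$. Suppose that $X\ne W$ is feasible and $\|X\|_p\le\|W\|_p$.

Let $Z=X-W$ and $Z_0=PZ=PX-W$. Let $Z_1,\dots,Z_N$ be the rank-one terms of a singular value decomposition (SVD) of $P^\perp Z=P^\perp X$. All these matrices $Z_i$ are mutually orthogonal, and any combination of $Z_0$ and $k$ others lies in $\mathcal C_k$. Hence Lemma 2.5 applies. Dividing $X$ and $W$ by $\theta$, we may assume that $\theta=1$.

Write $w_i=\sigma_i(W)$, $x_i=\sigma_i(PX)$ and $h_i=|w_i-x_i|$. Mirsky's inequality [1], namely $\sum_i(\sigma_i(M)-\sigma_i(M'))^2\le\|M-M'\|_F^2$, gives $\sum_{i\le r}h_i^2\le\|Z_0\|_F^2$. By (6), Lemma 2.3 and $\|X\|_p^p\le\sum_{i\le r}w_i^p$,

$$k+(1-\alpha)\sum_{i=1}^rh_i^2\le\alpha\sum_{i=1}^r\left(1+w_i^p-(1+x_i^2)^{p/2}\right)\le\alpha\sum_{i=1}^rg_p(h_i).$$

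The last step uses $w_i\le x_i+h_i$. Rearranging,

$$\sum_{i=1}^r(h_i^2+\kappa)\le\alpha\sum_{i=1}^r\big(h_i^2+g_p(h_i)\big).$$

By (4) this forces $\alpha\ge\alpha_p(\kappa)$, a contradiction. □

For the examples we use a scaled projection with a one-dimensional kernel, as in Davies and Gribonval [6] and in [2]. Suppose that $Z\ne0$, $0<\alpha<1$ and $\langle Y,Z\rangle^2\le\alpha\|Y\|_F^2\|Z\|_F^2$ for all $Y\in\mathcal Y$. Identifying $\mathbb R^{m\times n}$ with $\mathbb R^{mn}$, put

$$\mathcal AY=\sqrt{\frac2{2-\alpha}}\left(Y-\frac{\langle Y,Z\rangle}{\|Z\|_F^2}Z\right).\tag{8}$$

Then $\mathcal AZ=0$. For nonzero $Y\in\mathcal Y$, the ratio $\|\mathcal AY\|^2/\|Y\|_F^2$ lies between $2(1-\alpha)/(2-\alpha)$ and $2/(2-\alpha)$. Hence $\delta(\mathcal Y)\le\alpha/(2-\alpha)$. The new ingredient is the choice of $Z$, which cannot be diagonalized together with $W$.

**Proof of Theorem 2.2.** For $h>0$ we have $g_p(h)>1$, since $x+h>\sqrt{1+x^2}$ for large $x$. We can therefore choose $h>0$ and $x\ge0$ such that

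$$\gamma:=(x+h)^p-(1+x^2)^{p/2}>0$$

and $(h^2+\kappa)/(h^2+1+\gamma)$ is as close to $\alpha_p(\kappa)$ as we wish. Let $L=\lceil r\gamma\rceil-1$ and $C=2+\gamma$. Choose orthonormal systems $u_1,\dots,u_{2r+L}$ and $v_1,\dots,v_{r+L}$ whose first $r$ members span $U$ and $V$. Define

$$Z=-h\sum_{i=1}^ru_iv_i^T+\sum_{i=1}^{r+L}u_{r+i}v_i^T.\tag{9}$$

The second sum is $P^\perp Z$, and its spectral norm is one. For $Y\in\mathcal C_k$ it follows that

$$|\langle Y,Z\rangle|\le h\sqrt r\,\|PY\|_F+\sqrt k\,\|P^\perp Y\|_F\le\sqrt{r(h^2+\kappa)}\,\|Y\|_F.$$

Since $\|Z\|_F^2=rh^2+r+L$, we use (8) with

$$\alpha=\frac{h^2+\kappa}{h^2+1+L/r}.$$

As $L/r\to\gamma$, for suitable $h,x$ and all large $r$ we have $\alpha<1$ and $\delta(\mathcal C_k)\le\Delta_p(\kappa)+\varepsilon$.

Let $W=\sum_{i\le r}w_iu_iv_i^T$ and $t>0$. The matrix $W+tZ$ is feasible. Its nonzero singular values are $\sqrt{(w_i-th)^2+t^2}$ for $i\le r$, together with $L$ copies of $t$. Taking $w_i=x+h$ and $t=1$ gives

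$$\|W+Z\|_p^p=r(1+x^2)^{p/2}+L<r(x+h)^p=\|W\|_p^p.$$

If $p=1$ and $W$ is prescribed, take $u_i,v_i$ $(i\le r)$ to be its singular vectors. The right derivative of $\|W+tZ\|_*$ at $t=0$ is $L-rh$, which is negative because $L<r\gamma<rh$.

If also $\kappa=1$, take instead $L=r$ and $h$ slightly larger than $1$. This works for every $r\ge1$ and $m,n\ge3r$. As $h\downarrow1$ we get $\alpha\to2/3$ and $\alpha/(2-\alpha)\to1/2$, which equals $\Delta_1(1)$ by (10) below. □

The terms $u_{r+i}v_i^T$ with $i\le r$ in (9) rotate the column space of $W$. They add $r$ to the rank of $P^\perp Z$ without changing the objective to first order. A sparse vector has no such directions outside its support, and this is the source of the gap.

The examples need only $O(r(m+n))$ measurements when $p,\kappa,\varepsilon$ are fixed. Indeed, (8) sends $\mathcal C_k$ to matrices of rank at most $j=2r+k+L=O(r)$. By [4], for each $\eta>0$ there is a map with $O_\eta(j(m+n))$ measurements and $\delta_j\le\eta$. Composing with it keeps $Z$ in the kernel and raises the local constant by at most $2\eta$.

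We now derive the bound that does not depend on $p$.

**Theorem 2.6** *Let $k\ge2$. If*

$$\delta(\mathcal C_k)<\Delta_1(k/r)=\frac{k}{r+\sqrt{r^2-rk+k^2}},$$

*then every $W$ with column space contained in $U$ is the unique minimizer of (1) with $b=\mathcal AW$ for all $p\in(0,1]$. The bound is sharp in the sense of Theorem 2.2.*

**Proof.** For $h>0$, only those $x$ with $x+h\ge\sqrt{1+x^2}$ matter in the definition of $g_p(h)$. When $y\ge z\ge1$, the difference $y^p-z^p$ is nondecreasing in $p$. Also $g_p(0)=1$. Hence $g_p(h)\le g_1(h)=1+h$, and so $\Delta_p\ge\Delta_1$.

The number $\alpha=\alpha_1(\kappa)$ is the largest one for which $(1-\alpha)h^2-\alpha h+\kappa-\alpha\ge0$ for all $h\ge0$. Minimizing in $h$ and writing $\delta=\alpha/(2-\alpha)$ gives

$$\kappa=\frac{\alpha^2}{4(1-\alpha)}+\alpha=\frac{\delta^2}{1-\delta^2}+\frac{2\delta}{1+\delta}.\tag{10}$$

The solution in $(0,1)$ is $\delta=\kappa/(1+\sqrt{1-\kappa+\kappa^2})$. Now apply Theorems 2.1 and 2.2. □

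Taking $k=3r$ replaces the hypothesis $\delta_{4r}<\sqrt2-1$ of [8] by the local hypothesis $\delta(\mathcal C_{3r})<(\sqrt7-1)/2\approx0.823$. Taking $k=r\ge2$ gives $\delta(\mathcal C_r)<1/2$.

The last condition covers maps to which no uniform recovery theorem applies. Let $Z$ have $2r$ nonzero singular values, all equal, and let $PZ=0$. Then (8) with $\alpha=1/2$ gives $\delta(\mathcal C_r)\le1/3$, although two distinct matrices of rank $r$ have the same measurements.

For the nuclear norm, the same bound holds on the smaller set $\mathcal B_k$. The proof pairs a row with a column, as in the block decomposition of [8].

**Theorem 2.7** *Let $p=1$ and $k\ge2$. If $\delta(\mathcal B_k)<\Delta_1(k/r)$, then every $W=PWQ$ is the unique minimizer of (1) with $b=\mathcal AW$. The bound is sharp in the sense of Theorem 2.2.*

**Proof.** Choose $\delta$ strictly between $\delta(\mathcal B_k)$ and $\Delta_1(k/r)$, and put $\alpha=2\delta/(1+\delta)$. Suppose that $Z\ne0$, $\mathcal AZ=0$ and $\|W+Z\|_*\le\|W\|_*$. Let $Z_0=PZQ$, and expand the other three blocks into the terms of their SVDs, allowing zero terms:

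$$PZQ^\perp=\sum_{i=1}^rB_i,\qquad P^\perp ZQ=\sum_{i=1}^rC_i,\qquad D:=P^\perp ZQ^\perp=\sum_jD_j.$$

The matrices $Z_0$, $B_i+C_i$ and $D_j$ are mutually orthogonal. If $M$ is one of the $B_i+C_i$ or $D_j$, then $P^\perp M$ and $MQ^\perp$ have rank at most one. Thus any combination of $Z_0$ and $k$ of them lies in $\mathcal B_k$. Apply Lemma 2.5, scale so that $\theta=1$, and put $h=\|Z_0\|_F/\sqrt r$.

Deleting the off-diagonal blocks does not increase the nuclear norm [1], so $\|W\|_*\ge\|W+Z_0\|_*+\|D\|_*$. Therefore $\|D\|_*\le\|Z_0\|_*\le rh$, and (6) yields

$$k+(1-\alpha)rh^2\le\alpha(r+\|D\|_*)\le\alpha r\,g_1(h).$$

This contradicts $\alpha<\alpha_1(k/r)$. Sharpness follows from $\mathcal B_k\subset\mathcal C_k$. □

For $p<1$, Theorem 2.2 shows that the asymptotic threshold for $\mathcal B_k$ is at most $\Delta_p$. We have not proved equality in that case.

## 3 Comparison with SSR

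We now replace $g_p(h)$ by $h^p$ in (4) and define

$$\bar\alpha_p(\kappa)=\inf_{h>0}\frac{h^2+\kappa}{h^2+h^p},\qquad\bar\Delta_p(\kappa)=\frac{\bar\alpha_p(\kappa)}{2-\bar\alpha_p(\kappa)}.\tag{11}$$

For $p=1$, the calculation leading to (10) now gives $\kappa=\bar\alpha_1^2/(4(1-\bar\alpha_1))$, that is, $\bar\Delta_1(\kappa)=\sqrt{\kappa/(1+\kappa)}$. This is the constant of [2], and $\bar\Delta_p(1)$ is the constant of [6, 15]. Part i) below is a local form of those vector results and is included for the comparison.

**Theorem 3.1** *Let $0<p\le1$, $r\ge1$ and $k\ge2$.*

*i) If $\delta(\mathcal S_k)<\bar\Delta_p(k/r)$, then every $w$ supported in $S$ is the unique minimizer of (2) with $b=Aw$.*

*ii) If $\delta(\mathcal T_k)<\bar\Delta_p(k/r)$, then every $W=PWQ$ is the unique minimizer of (1) with $b=\mathcal AW$.*

*iii) Given $\kappa,\varepsilon>0$, each conclusion can fail with local constant at most $\bar\Delta_p(\kappa)+\varepsilon$, for all large $r$, all $k\le\kappa r$ and all sufficiently large dimensions.*

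*iv) $\Delta_p(\kappa)<\bar\Delta_p(\kappa)$ for every $\kappa>0$.*

For ii) we strengthen Lemma 2.3 of [8]. In the notation below, that lemma uses all the singular values of $H$, of which there may be $2r$. Only the largest $r$ are needed.

**Lemma 3.2** *Let $0<p\le1$, $W=PWQ$, $Z\in\mathbb R^{m\times n}$, $D=P^\perp ZQ^\perp$ and $H=Z-D$. Then*

$$\|W\|_p^p+\|D\|_p^p\le\|W+Z\|_p^p+\sum_{i=1}^r\sigma_i^p(H).$$

**Proof.** Add zero rows or columns to make the matrices square. Choose left and right orthonormal bases, beginning with bases of $U$ and $V$, in which $W$ and $D$ are diagonal and nonnegative. For a square matrix $M$, write $M_s=(M+M^T)/2=M_s^+-M_s^-$, where $M_s^\pm$ are the positive and negative parts. With $X=W+Z$,

$$0\preceq W+D=X_s-H_s\preceq X_s^++H_s^-.$$

McCarthy's inequality [9] states that $\operatorname{tr}(M+M')^p\le\operatorname{tr}M^p+\operatorname{tr}(M')^p$ for $M,M'\succeq0$. Together with the monotonicity of eigenvalues, it gives

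$$\|W\|_p^p+\|D\|_p^p\le\operatorname{tr}(X_s^+)^p+\operatorname{tr}(H_s^-)^p.$$

The quadratic form of $H_s$ vanishes on a subspace of codimension $r$, so $H_s$ has at most $r$ negative eigenvalues. To finish, apply the Fan–Hoffman inequality $\lambda_i(M_s)\le\sigma_i(M)$ [1], with eigenvalues in decreasing order, to $M=X$ and $M=-H$. □

**Proof of Theorem 3.1.** We begin with ii). Choose $\delta$ strictly between $\delta(\mathcal T_k)$ and $\bar\Delta_p(k/r)$, and put $\alpha=2\delta/(1+\delta)$. Suppose that $Z\ne0$, $\mathcal AZ=0$ and $\|W+Z\|_p\le\|W\|_p$. Apply Lemma 2.5 to $Z_0=H$ and the terms of an SVD of $D$. Scale so that $\theta=1$, and put $h=\|H\|_F/\sqrt r$. By Lemma 3.2 and Hölder's inequality,

$$\sum_i\min\{1,\sigma_i(D)\}\le\|D\|_p^p\le\sum_{i=1}^r\sigma_i^p(H)\le rh^p.$$

Then (6) gives $k+(1-\alpha)rh^2\le\alpha rh^p$. Hence $h>0$ and $\alpha\ge\bar\alpha_p(k/r)$, a contradiction.

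For i), repeat this argument for a null vector $z$ with $\|w+z\|_p\le\|w\|_p$. Take $Z_0=z_S$, and let the other terms be the individual coordinates outside $S$. The required bound $\|z_{S^c}\|_p^p\le\|z_S\|_p^p$ follows from the triangle inequality for $|\cdot|^p$.

For iii), choose $h$ nearly optimal in (11) and let $L=\lceil rh^p\rceil-1$. With orthonormal systems as in the proof of Theorem 2.2, set

$$W=h\sum_{i=1}^ru_iv_i^T,\qquad Z=-W+\sum_{i=r+1}^{r+L}u_iv_i^T.$$

Then $\|W+Z\|_p^p=L<\|W\|_p^p$. For $Y\in\mathcal T_k$,

$$|\langle Y,Z\rangle|\le h\sqrt r\,\|PYQ\|_F+\sqrt k\,\|P^\perp YQ^\perp\|_F\le\sqrt{r(h^2+\kappa)}\,\|Y\|_F.$$

Use (8) with $\alpha=(h^2+\kappa)/(h^2+L/r)$ and let $r\to\infty$. Replacing $u_iv_i^T$ by coordinate vectors gives the example for SSR.

For iv), the ratio in (11) tends to infinity as $h\to0$, tends to $1$ as $h\to\infty$, and is below $1$ when $h^p>\kappa$. Its infimum is therefore attained at some $h>0$. The function of $x$ in the definition of $g_p(h)$ has value $h^p$ and derivative $ph^{p-1}>0$ at $x=0$. Hence $g_p(h)>h^p$, which gives $\alpha_p(\kappa)<\bar\alpha_p(\kappa)$. □

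We conclude with the counterpart of Theorem 2.6. For $\mathcal S_k$ and $\mathcal T_k$, the worst exponent is not always $p=1$.

**Theorem 3.3** *Let $k\ge2$ and $\kappa=k/r$. The conclusions of Theorem 3.1 i) and ii) hold for all $p\in(0,1]$ if the respective local constant is less than*

$$\inf_{0<p\le1}\bar\Delta_p(\kappa)=\begin{cases}\kappa/(2-\kappa),&\kappa\le4/5,\\[2pt]\sqrt{\kappa/(1+\kappa)},&\kappa\ge4/5.\end{cases}$$

*This bound is sharp as $r\to\infty$ with $\kappa$ fixed.*

**Proof.** By Theorem 3.1, only the formula needs proof. Since $h^p\le1-p+ph$ and $\bar\alpha_1<1$,

$$\frac1{\bar\alpha_p}\le(1-p)\max\left\{1,\frac1\kappa\right\}+\frac p{\bar\alpha_1}\le\max\left\{\frac1\kappa,\frac1{\bar\alpha_1}\right\}.$$

Letting $p\to0$ and then $h\to0$ in (11) shows that $\inf_p\bar\alpha_p\le\kappa$. Thus $\inf_p\bar\alpha_p=\min\{\kappa,\bar\alpha_1\}$. Finally, $\kappa=\bar\alpha_1^2/(4(1-\bar\alpha_1))$ shows that $\kappa\le\bar\alpha_1$ exactly when $\kappa\le4/5$. □
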